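# Convergence of energy-based learning in resistive networks for arbitrary step sizes or arbitrary targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive Learning trains a resistor network from local voltage measurements. The convergence theorem of Huijzer, Chaffey, Besselink and van Waarde requires a target that the network can realise exactly, and a step size that shrinks with the size of the network. We show that either hypothesis can be dropped. For a realisable target, the algorithm converges geometrically for every step size. For an arbitrary target, the outputs converge to the solution of an explicit quadratic program whenever the step size is at most $4\epsilon/\Delta^2$, where $\epsilon$ is the smallest admissible conductance and $\Delta$ is the range of the input potentials. This threshold is independent of the network and cannot be increased. Below it, the error decays either geometrically or exactly as $t^{-1/3}$. Convergence for every step size is also proved for Coupled Learning, and for stochastic Contrastive Learning with nonlinear resistors.

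**Index terms.** Energy-based learning; resistive networks; large step sizes; convergence rates.

## I. Introduction

An analog circuit can be trained without a central processor if each component adapts to signals measured at its own terminals. Contrastive Learning [2], Equilibrium Propagation [3] and Coupled Learning [4] do this by comparing a free state of the circuit with a state driven by the training data, and rules of this kind have been built in hardware [5]. In such a device, one cannot expect the step size to be tuned to global properties of the circuit, or the data to be exactly representable.

Huijzer, Chaffey, Besselink and van Waarde [1] analysed Contrastive Learning in linear networks in which every node is an input or an output. They showed that the cost function is convex and deduced convergence [1, Thm. 4], provided that some choice of conductances produces the target exactly and that the step size satisfies
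$$\gamma<\frac{\epsilon}{\bigl(\|D_I\|+\sqrt{N_IN_O}\,\|D_O\|\bigr)^2\|p_I\|^2},$$
in the notation of Section II. The theorem gives no rate. In their experiment this bound is about $9\times10^{-11}$, although the algorithm performs best near $7\times10^{-3}$. They leave convergence for unrealisable targets as an open problem.

Van Waarde, Scellier and Nguyen [6] extended the convexity result to nonlinear monotone resistors. They prove convergence under a condition on the step size, for a compact parameter set, on which a minimiser always exists. With hidden nodes, they obtain subsequential convergence to a stationary point. For Equilibrium Propagation and Coupled Learning with small nudging, McGinnis, Li and Mori [7] prove local geometric convergence, also allowing hidden nodes. McGinnis, Kline and Mori [8] prove exponential convergence for crossbar arrays in continuous time.

In this paper, we keep the model and algorithm of [1]. Our main result, Theorem 2, shows that a realisable target is learned at a geometric rate for *every* step size. For arbitrary targets, it determines the exact range of step sizes for which the outputs converge in all networks, identifies the limit, and gives the possible rates. This answers the question left open in [1], including the case in which the cost has no minimiser and the conductances diverge. Corollary 9 and Theorem 10 extend convergence for every step size to Coupled Learning and to the resistors of [6]. We do not treat hidden nodes.

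The proofs draw on several ideas from optimization. Comparing the iterates with a scaled-up solution goes back to the perceptron [9], and has been used for large-step gradient descent on separable classification problems [10], [11]. Our rate estimate uses an almost conserved quantity, of the kind found by Damian, Nichani and Lee [12] at the edge of stability. In other problems, convergence at that edge can be as slow as a power law [13]. We show that this cannot happen here, even when the conductance constraint is active. For unrealisable targets, we combine the error-bound method [14] with a sharp Hessian estimate obtained by decomposing the current into paths.

Sections II and III describe the problem and the algorithm. Section IV states and proves the main result, Section V treats the stochastic case, and Section VI gives examples. One longer proof is placed in the Appendix.

### A. Notation

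The entrywise product is $x\odot y$, and $x^2=x\odot x$. Absolute values and inequalities of vectors are entrywise. The vector of ones is $\mathbf 1$, and $\mathbf 1_{\mathcal Z}$ is the indicator vector of a set $\mathcal Z$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_g^2=\sum_kg_kx_k^2$ for a positive vector $g$. The relation $a_t\asymp b_t$ means that $a_t/b_t$ lies between two positive constants for all large $t$. A sequence converges *geometrically* if its distance to the limit is at most $C\rho^t$ for some $C$ and some $\rho<1$.

## II. Problem formulation

### A. Resistive networks

Take a connected graph with $B$ branches, whose nodes are split into $N_I\ge1$ inputs and $N_O\ge1$ outputs. The corresponding row blocks of the incidence matrix are $D_I$ and $D_O$. Connectedness makes $D_O^\top$ injective. The branches have conductances $g\in(0,\infty)^B$, and $G=\operatorname{diag}(g)$.

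For fixed input potentials $p_I$, the branch voltages allowed by Kirchhoff's voltage law form the affine space
$$\mathcal A=\{D_I^\top p_I+D_O^\top x: x\in\mathbb R^{N_O}\}.$$
The free voltages $v(g)=D_I^\top p_I+D_O^\top p_O(g)$, and hence the output potentials $p_O(g)$, are uniquely determined by
$$v(g)\in\mathcal A,\qquad D_OGv(g)=0.\tag{1}$$
Differences of elements of $\mathcal A$ lie in $\operatorname{im}D_O^\top$, so (1) gives
$$\|w\|_g^2=\|v(g)\|_g^2+\|w-v(g)\|_g^2\qquad(w\in\mathcal A).\tag{2}$$
Let $\Delta$ be the difference between the largest and smallest entries of $p_I$. We exclude the trivial case $\Delta=0$. Each output potential is a convex combination of input potentials [1, Lemma 6], and therefore
$$|v_k(g)|\le\Delta\quad\text{for all }k.\tag{3}$$

### B. Problem statement

The conductances are restricted to $\mathcal C_\epsilon=[\epsilon,\infty)^B$, where $\epsilon>0$. We are given a target $p_O^D$, with branch voltages $v^D=D_I^\top p_I+D_O^\top p_O^D$. The target is *realisable* if $p_O(g^D)=p_O^D$ for some $g^D\in\mathcal C_\epsilon$. This is Assumption 1 of [1], which we impose only where stated.

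To describe what is learned in general, consider the quadratic program
$$\min_{w\in\mathcal A}\ \|w\|^2\quad\text{subject to}\quad|w|\le m.\tag{4}$$
For $m=|v^D|$, the point $v^D$ is feasible, so there is a unique solution
$$\bar v=D_I^\top p_I+D_O^\top\bar p_O.$$
Thus $\bar p_O$ minimises the power of a uniform network, subject to no branch voltage exceeding its target in magnitude. It depends only on the graph and the data.

## III. The Contrastive Learning algorithm

The contrastive cost is
$$Q(g)=\|v^D\|_g^2-\|v(g)\|_g^2=\|e(g)\|_g^2,\qquad e(g):=v(g)-v^D,\tag{5}$$
where the second equality is (2). By [1, Lemmas 1 and 5], $Q$ is convex and
$$\nabla Q(g)=(v^D)^2-v(g)^2,\qquad\nabla^2Q(g)=2\operatorname{diag}(v(g))W(g)\operatorname{diag}(v(g)),\tag{6}$$
with $W(g)=D_O^\top(D_OGD_O^\top)^{-1}D_O$. Contrastive Learning with step size $\gamma>0$ is the iteration
$$g^{t+1}=P\bigl(g^t-\gamma\nabla Q(g^t)\bigr),\qquad g^0\in\mathcal C_\epsilon,\tag{7}$$
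where $P(x)_k=\max\{x_k,\epsilon\}$ is the projection onto $\mathcal C_\epsilon$.

Coupled Learning [4] clamps the outputs only a fraction $\eta\in(0,1]$ of the way to the target. It replaces $\nabla Q$ by $\bigl((v-\eta e)^2-v^2\bigr)/\eta$. With $\kappa=2-\eta$, this reads
$$g^{t+1}=P\bigl(g^t-\gamma h(g^t)\bigr),\qquad h(g)=-2v^D\odot e(g)-\kappa\,e(g)^2.\tag{8}$$
We allow any $\kappa\in(0,2]$. The choice $\kappa=1$ gives (7), and $\kappa=2$ is the limit of small nudging.

## IV. Convergence of Contrastive Learning

### A. Preliminaries on flows and polyhedra

We use three classical facts.

**Lemma 1.**

a) ([15, Thm. 3.5]) Suppose $D_Oi=0$, and orient the branches so that $i\ge0$. Then $i=\sum_\pi\omega_\pi\mathbf 1_\pi$, where each $\omega_\pi>0$ and each $\pi$ is a directed cycle or a directed path between input nodes.

b) ([16]) Let $F$ be affine and let $\mathcal P$ be a polyhedron. If $\mathcal M=\{x\in\mathcal P:F(x)=0\}$ is nonempty, there is $C$ such that $\operatorname{dist}(x,\mathcal M)\le C\|F(x)\|$ on $\mathcal P$.

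c) ([17, Prop. 1]) Let the graph of a set-valued map $S$ be a finite union of polyhedra, and let $S(\bar m)\neq\emptyset$. There is $C$ such that $\operatorname{dist}(w,S(\bar m))\le C\|m-\bar m\|$ for all $m$ near $\bar m$ and all $w\in S(m)$.

Since the constraints in (4) are linear, a feasible $w$ is optimal if and only if there are $\nu^+,\nu^-\ge0$ with
$$D_O(w+\nu^+-\nu^-)=0,\qquad\nu^\pm\odot(m\mp w)=0.\tag{9}$$
Choosing which factor vanishes in each product turns feasibility and (9) into finitely many linear systems in $(m,w,\nu^\pm)$. Projections of polyhedra are polyhedra, so Lemma 1c) applies to the solution map of (4).

### B. The main result

**Theorem 2.** Consider algorithm (7) with any $g^0\in\mathcal C_\epsilon$.

**(i)** If the target is realisable, then for every $\gamma>0$ the iterates converge geometrically to some $g^*\in\mathcal C_\epsilon$ with $p_O(g^*)=p_O^D$.

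**(ii)** For every target and every $\gamma\in(0,4\epsilon/\Delta^2]$, we have $p_O(g^t)\to\bar p_O$. If $\gamma<4\epsilon/\Delta^2$, there are two cases.

- If $Q$ attains its infimum on $\mathcal C_\epsilon$, then $g^t$ converges geometrically to a minimiser $g^*$, and $p_O(g^*)=\bar p_O$.
- Otherwise, $\|g^t\|\asymp t^{1/3}$ and $\|p_O(g^t)-\bar p_O\|\asymp t^{-1/3}$.

The second case requires $v_k^D=0$ for some branch $k$ incident to an output node.

**(iii)** For all $\epsilon,\Delta>0$ and $\gamma>4\epsilon/\Delta^2$, there are a network with $p_I=(\Delta,0)^\top$, a target in $[0,\Delta]^{N_O}$, and a starting point for which $p_O(g^t)$ alternates between two distinct values.

The constants in these rates may depend on the network, the data, $\epsilon$, $\gamma$ and $g^0$. As $p_O$ is smooth, geometric convergence of the conductances implies that of the outputs.

For large $\gamma$, the update map need not be nonexpansive and $Q$ need not decrease, so the averaged-operator argument of [1] is unavailable. Lemmas 3–5 replace it, and Lemmas 6–8 prepare for (ii). We state the first lemma for several update directions so that it also serves in Section V. Its final step adapts a standard argument for products of paracontractions [18].

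**Lemma 3.** Let $h_1,\dots,h_n:\mathcal C_\epsilon\to\mathbb R^B$ be continuous. Suppose there are $g^D\in\mathcal C_\epsilon$ and $\mu>0$ such that, for all $\ell$ and all $g,z\in\mathcal C_\epsilon$,
$$g^\top h_\ell(g)\ge0,\qquad z^\top h_\ell(g)\le0\ \text{ whenever }h_\ell(z)=0,\tag{10}$$
$$(g^D)^\top h_\ell(g)\le-\mu\|h_\ell(g)\|^2.\tag{11}$$
Let $\gamma>0$, and let $(\ell_t)$ take each value in $\{1,\dots,n\}$ infinitely often. Then $g^{t+1}=P(g^t-\gamma h_{\ell_t}(g^t))$ converges to a common zero of the $h_\ell$ from any $g^0\in\mathcal C_\epsilon$.

*Proof.* Write $h^t=h_{\ell_t}(g^t)$. Since $P$ is nonexpansive, every $z\in\mathcal C_\epsilon$ satisfies
$$\|g^{t+1}-z\|^2\le\|g^t-z\|^2-2\gamma(g^t-z)^\top h^t+\gamma^2\|h^t\|^2.$$
For $z=\max\{1,\gamma/\mu\}\,g^D$, condition (11) turns this into
$$\|g^{t+1}-z\|^2\le\|g^t-z\|^2-2\gamma(g^t)^\top h^t-\gamma^2\|h^t\|^2.\tag{12}$$
By (10), the iterates are therefore bounded and $\sum_t\|h^t\|^2<\infty$.

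Choose a convergent subsequence $g^{t_j}\to g^*$, and put $\mathcal J=\{\ell:h_\ell(g^*)=0\}$. If $\ell_t\in\mathcal J$ for all $t_j\le t<s$, then taking $z=g^*$ and using (10) gives
$$\|g^s-g^*\|^2\le\|g^{t_j}-g^*\|^2+\gamma^2\sum_{t\ge t_j}\|h^t\|^2.\tag{13}$$
The right side tends to zero as $j\to\infty$.

Suppose that $\mathcal J$ omits an index, and let $s_j\ge t_j$ be the first time with $\ell_{s_j}\notin\mathcal J$. Then $g^{s_j}\to g^*$ by (13). Along a subsequence, $\ell_{s_j}$ equals a fixed $\ell\notin\mathcal J$. Continuity gives $h_\ell(g^*)=\lim h^{s_j}=0$, a contradiction. Thus $g^*$ is a common zero, (13) holds for all $s\ge t_j$, and $g^t\to g^*$. ∎

**Lemma 4.** If the target is realisable, then for all $\gamma>0$ and $\kappa\in(0,2]$ the iteration (8) converges to some $g^*$ with $v(g^*)=v^D$.

*Proof.* Write $e=e(g)\in\operatorname{im}D_O^\top$. By (1), $g^\top(v(g)\odot e)=0$. Likewise, $z^\top(v^D\odot e)=0$ whenever $v(z)=v^D$. For such $z$ we obtain
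$$g^\top h(g)=(2-\kappa)\|e\|_g^2,\qquad z^\top h(g)=-\kappa\|e\|_z^2.\tag{14}$$
Taking $z=g^D$ shows that $h(g)=0$ if and only if $v(g)=v^D$. Hence (10) holds.

Moreover, $h(g)=-\bigl((2-\kappa)v^D+\kappa v(g)\bigr)\odot e$. Since $v^D=v(g^D)$, the bound (3) gives $\|h(g)\|\le2\Delta\|e\|$. So (11) holds with $\mu=\kappa\epsilon/(4\Delta^2)$, and Lemma 3 applies with $n=1$. ∎

The limit may lie on the boundary of $\mathcal C_\epsilon$, and the linearised update there may have eigenvalues at or below $-1$. Neither prevents a geometric rate.

**Lemma 5.** Let $\gamma>0$ and $\kappa\in(0,2]$. If the iteration (8) converges to a point $g^*$ with $v(g^*)=v^D$, then it converges geometrically.

*Proof.* See the Appendix. ∎

We turn to arbitrary targets, beginning with a curvature bound that does not involve the graph.

**Lemma 6.** For all $g\in(0,\infty)^B$, we have $\nabla^2Q(g)\preceq\frac{\Delta^2}{2}G^{-1}$. In particular, $\nabla Q$ is Lipschitz continuous on $\mathcal C_\epsilon$ with constant
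$$K:=\frac{\Delta^2}{2\epsilon}.$$

*Proof.* Write $v=v(g)$, and orient the branches so that $v\ge0$. This does not change $Q$. We first show that
$$\sum_kg_kv_k^2d_k^2\le\frac{\Delta^2}{4}\sum_kg_kd_k^2\qquad(d\in\operatorname{im}D_O^\top).\tag{15}$$
Decompose the current as $Gv=\sum_\pi\omega_\pi\mathbf 1_\pi$ by Lemma 1a). The potential strictly decreases along each $\pi$, so each $\pi$ is a path between input nodes. Fix one, and put
$$U=\sum_{k\in\pi}v_k\le\Delta,\qquad E=\sum_{k\in\pi}\frac{d_k^2}{v_k}.$$
The vector $d$ comes from a potential that vanishes at the inputs, so $\sum_{k\in\pi}d_k=0$. For $k\in\pi$, the Cauchy–Schwarz inequality gives
$$d_k^2=\Bigl(\sum_{j\in\pi\setminus\{k\}}d_j\Bigr)^2\le(U-v_k)\Bigl(E-\frac{d_k^2}{v_k}\Bigr).$$
Rearranging, $d_k^2\le v_k(U-v_k)E/U\le UE/4$. Consequently,
$$\sum_{k\in\pi}v_kd_k^2\le\frac{\Delta^2}{4}\sum_{k\in\pi}\frac{d_k^2}{v_k}.$$
Multiply by $\omega_\pi$ and sum over $\pi$. Since $\sum_{\pi\ni k}\omega_\pi=g_kv_k$, this proves (15).

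Now take $x\in\mathbb R^B$ and $d=W(g)(v\odot x)$. From (6) and $WGW=W$,
$$\tfrac12x^\top\nabla^2Q(g)x=\|d\|_g^2=x^\top(v\odot d)\le(x^\top G^{-1}x)^{1/2}\,\frac\Delta2\|d\|_g,$$
where the last step uses Cauchy–Schwarz and (15). Hence $\|d\|_g^2\le\frac{\Delta^2}{4}x^\top G^{-1}x$, as required. ∎

Next we relate $Q$ to the quadratic program. Define
$$r=(v^D)^2-\bar v^2\ge0,\qquad q(g)=Q(g)-\epsilon\,\mathbf 1^\top r,\qquad\mathcal Z=\{k:v_k^D=0\}.$$
Applying (2) with $w=\bar v$ gives
$$q(g)=r^\top(g-\epsilon\mathbf 1)+\|v(g)-\bar v\|_g^2.\tag{16}$$
Both terms are nonnegative on $\mathcal C_\epsilon$.

**Lemma 7.**

a) There are $\bar g\in\mathcal C_\epsilon$ and $\zeta\in\mathbb R^B$ such that $q(\bar g+\beta\mathbf 1_{\mathcal Z})\le\|\zeta\|^2/\beta$ for all $\beta>0$. In particular, $\inf_{\mathcal C_\epsilon}q=0$. The infimum is attained if no branch in $\mathcal Z$ meets an output node.

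b) The set $\mathcal M$ of minimisers of $Q$ on $\mathcal C_\epsilon$ is the zero set in $\mathcal C_\epsilon$ of the affine map $F(g)=\bigl(r^\top(g-\epsilon\mathbf 1),\,D_OG\bar v\bigr)$. Moreover, on $\mathcal C_\epsilon$,
$$\|F(g)\|\le q(g)+\|D_O\|\,\|g\|^{1/2}\,\|v(g)-\bar v\|_g.\tag{17}$$

*Proof.* Let $\nu^\pm$ satisfy (9) for $w=\bar v$ and $m=|v^D|$. On branches between two inputs, the column of $D_O$ vanishes, and we take $\nu_k^\pm=0$. Define
$$(\bar g_k,\zeta_k)=\begin{cases}\bigl(\epsilon+\epsilon(\nu_k^++\nu_k^-)/m_k,\ 0\bigr),&k\notin\mathcal Z,\\[2pt]\bigl(\epsilon,\ \epsilon(\nu_k^+-\nu_k^-)\bigr),&k\in\mathcal Z,\end{cases}$$
and put $z=\bar g+\beta\mathbf 1_{\mathcal Z}$. Since $\bar v$ and $r$ vanish on $\mathcal Z$, (9) implies
$$r^\top(z-\epsilon\mathbf 1)=0,\qquad D_O(z\odot\bar v+\zeta)=0.$$
For $d=v(z)-\bar v\in\operatorname{im}D_O^\top$, equations (16) and (1) now give
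$$q(z)=\|d\|_z^2=d^\top\zeta\le\|d\|_z\|\zeta\|/\sqrt\beta,$$
because $\zeta$ is supported on $\mathcal Z$. Thus $q(z)\le\|\zeta\|^2/\beta$. If no branch in $\mathcal Z$ meets an output, then $\zeta=0$. This proves a).

By a), $\mathcal M$ is the zero set of $q$ in $\mathcal C_\epsilon$. By (16) and (1), this is the zero set of $F$. Finally, (17) follows from (16) and $D_OG\bar v=D_OG(\bar v-v(g))$. ∎

For the iterates of (7), write $q_t=q(g^t)$ and $\delta^t=g^{t+1}-g^t$.

**Lemma 8.** Let $\gamma K\le2$. Then $\|\delta^t\|$ is nonincreasing and tends to zero. For every $z\in\mathcal C_\epsilon$,
$$2\gamma\bigl(q_{t+1}-q(z)\bigr)\le\|g^t-z\|^2-\|g^{t+1}-z\|^2+\|\delta^t\|^2,\tag{18}$$
$$(2-\gamma K)\|\delta^t\|^2\le2\gamma(q_t-q_{t+1}).\tag{19}$$

*Proof.* Convexity and Lemma 6 give
$$q_{t+1}-q(z)\le\nabla Q(g^t)^\top(g^{t+1}-z)+\tfrac K2\|\delta^t\|^2.$$
The variational inequality for the projection gives
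$$2\gamma\nabla Q(g^t)^\top(g^{t+1}-z)\le\|g^t-z\|^2-\|g^{t+1}-z\|^2-\|\delta^t\|^2.$$
Together these imply (18), and with $z=g^t$ they imply (19). On $\mathcal C_\epsilon$ we have $\|I-\gamma\nabla^2Q\|\le1$. The update map is therefore nonexpansive, so $\|\delta^t\|$ is nonincreasing.

The projection inequality with $z=g^t$ also gives $\nabla Q(g^t)^\top\delta^t\le-\frac K2\|\delta^t\|^2$. For $\tau\in[0,1]$, we have $g_k^t+\tau\delta_k^t\ge\epsilon+\min\{\tau,1-\tau\}|\delta_k^t|$. Taylor's formula and the matrix bound of Lemma 6 thus yield
$$q_t-q_{t+1}\ge\frac{\Delta^2}{2}\sum_k(\delta_k^t)^2\int_0^1(1-\tau)\left(\frac1\epsilon-\frac1{\epsilon+\min\{\tau,1-\tau\}|\delta_k^t|}\right)d\tau.$$
Each summand is a strictly increasing function of $|\delta_k^t|$ that vanishes at zero. The left side tends to zero because $q_t$ is nonincreasing and nonnegative. Hence $\delta^t\to0$. ∎

We can now assemble the proof of the main result.

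*Proof of Theorem 2.* Part (i) is Lemmas 4 and 5 with $\kappa=1$.

**Convergence in (ii).** The hypothesis is $\gamma K\le2$. Average (18) over the first $t$ steps. Since $q_t$ is nonincreasing and $\delta^t\to0$, we obtain $\lim q_t\le q(z)$ for every $z\in\mathcal C_\epsilon$. Lemma 7a) gives $q_t\to0$, and (16) gives $v(g^t)\to\bar v$. As $D_O^\top$ is injective, $\|v(g^t)-\bar v\|$ and $\|p_O(g^t)-\bar p_O\|$ are comparable, so the outputs converge.

For the rates, assume $\gamma K<2$ and put $\lambda=2\gamma/(2-\gamma K)$. Combining (18) and (19),
$$\|g^{t+1}-z\|^2+(\lambda+2\gamma)q_{t+1}\le\|g^t-z\|^2+\lambda q_t+2\gamma q(z).\tag{20}$$

**The case $\mathcal M\ne\emptyset$.** Taking a fixed $z\in\mathcal M$ in (20) shows that the iterates are bounded. Lemma 1b), (16), (17) and $q_t\le q_0$ then give a constant $C$ with
$$\Phi_t:=\operatorname{dist}(g^t,\mathcal M)^2+\lambda q_t\le Cq_t.$$
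Now let $z$ in (20) be the point of $\mathcal M$ nearest to $g^t$. This gives $(1+2\gamma/C)\Phi_{t+1}\le\Phi_t$. Since $\|\delta^t\|^2\le\lambda q_t\le\Phi_t$, the iterates converge geometrically to a point of $\mathcal M$.

**The case $\mathcal M=\emptyset$.** By Lemma 7a), some branch in $\mathcal Z$ meets an output. Fix $t\ge1$, and sum (20) over the first $t$ steps with $z=\bar g+t^{1/3}\mathbf 1_{\mathcal Z}$. We get
$$\|g^t-z\|^2+2\gamma tq_t\le\|g^0-z\|^2+\lambda q_0+2\gamma\|\zeta\|^2t^{2/3}=O(t^{2/3}).$$
Hence $\|g^t\|=O(t^{1/3})$ and $q_t=O(t^{-1/3})$.

The set $F(\mathcal C_\epsilon)$ is a polyhedron that does not contain zero, so it has positive distance from zero. By (17), there is $c>0$ such that, for large $t$,
$$c\le\|g^t\|\,\|v(g^t)-\bar v\|_{g^t}^2\le\min\bigl\{\|g^t\|q_t,\ \|g^t\|^2\|v(g^t)-\bar v\|^2\bigr\}.$$
Inserting the two upper bounds shows that $\|g^t\|\asymp t^{1/3}$, and that $\|v(g^t)-\bar v\|$ is at least a positive multiple of $t^{-1/3}$.

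For the matching upper bound, we show that $v(g^t)$ solves a small perturbation of (4). Monotonicity of $\|\delta^t\|$ and (19) give $(t/2)\|\delta^t\|^2\le\lambda q_{\lfloor t/2\rfloor}$. Therefore
$$\tau_t:=(K+1/\gamma)\|\delta^{t-1}\|=O(t^{-2/3}).$$
By (7), $\gamma(\nabla Q(g^{t-1}))_k\ge-\delta_k^{t-1}$, with equality if $g_k^t>\epsilon$. Since $\nabla Q$ is $K$-Lipschitz, the number $(v_k^D)^2-v_k(g^t)^2$ is at least $-\tau_t$, and it is at most $\tau_t$ if $g_k^t>\epsilon$. Define
$$m_k^t=\begin{cases}|v_k(g^t)|,&g_k^t>\epsilon,\\ \max\{|v_k(g^t)|,|v_k^D|\},&g_k^t=\epsilon.\end{cases}$$
Then $|(m_k^t)^2-(v_k^D)^2|\le\tau_t$, so $\bigl|m_k^t-|v_k^D|\bigr|\le\sqrt{\tau_t}$.

The vector $v(g^t)$ is feasible for (4) with $m=m^t$. It satisfies (9), with $\nu^\pm$ the positive and negative parts of $(g^t/\epsilon-\mathbf 1)\odot v(g^t)$. Lemma 1c) now yields $\|v(g^t)-\bar v\|=O(t^{-1/3})$, which completes (ii).

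**Part (iii).** Dividing conductances by $\epsilon$ and potentials by $\Delta$ replaces $\gamma$ by $\gamma\Delta^2/\epsilon$. We may therefore assume $\epsilon=\Delta=1$ and $\gamma>4$. Choose $d\in(0,1)$ with $4+2d<\gamma$.

Branch 1 joins the input at potential $1$ to an output $x$. Branch 2 joins an output $y$ to the input at potential $0$. There are $2n$ further outputs, each joined to both $x$ and $y$. Give these $4n$ middle branches conductance $1$, so that their combined resistance is $1/n$. Start with $(g_1,g_2)=(1,1+d)$. The free voltage drops on branches 1 and 2 are
$$v_1=\Bigl(1+\frac1{1+d}+\frac1n\Bigr)^{-1},\qquad v_2=\frac{v_1}{1+d}.$$
As $n\to\infty$, we have $v_1^2-v_2^2\to d/(2+d)>2d/\gamma$. Fix $n$ with $v_1^2-v_2^2\ge2d/\gamma$, and put $\alpha=(v_1^2-d/\gamma)^{1/2}\in(v_2,v_1)$. Choose the targets $1-\alpha$ at $x$, $\alpha$ at $y$, and $0$ at the other outputs.

On each middle branch, the free drop is $v_1/(2n)<v_2$. The target drop is $\alpha$ or $1-\alpha$, and both exceed $v_2$ because $v_1+v_2<1$. These conductances thus stay at $1$. Branches 1 and 2 both have target drop $\alpha$, and
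$$\gamma(v_1^2-\alpha^2)=d,\qquad\gamma(v_2^2-\alpha^2)\le-d.$$
One step therefore sends $(g_1,g_2)$ to $(1+d,1)$. This exchanges the free drops on branches 1 and 2 and leaves the others unchanged, so the next step returns to the start. The potential at $x$ alternates between $1-v_1$ and $1-v_2$. ∎

Since Lemmas 4 and 5 hold for all $\kappa\in(0,2]$, we have also proved the following.

**Corollary 9.** If the target is realisable, then Coupled Learning (8) converges geometrically to conductances that realise it, for every $\eta\in[0,1]$, every $\gamma>0$ and every $g^0\in\mathcal C_\epsilon$.

**Remark 1.** Part (i) uses the absence of an upper bound in $\mathcal C_\epsilon$, but the range needed is explicit. Put $z=\max\{1,4\gamma\Delta^2/\epsilon\}\,g^D$. By (12) and (14),
$$\|g^t-z\|\le\|g^0-z\|,\qquad\sum_{t\ge0}Q(g^t)\le\frac{\|g^0-z\|^2}{2\gamma}.$$

**Remark 2.** The limit in (ii) approximates the target whenever some network of moderate conductance ratio does. Along a minimising sequence, (5) and (16) give $\epsilon\|\bar v-v^D\|^2\le\inf_{\mathcal C_\epsilon}Q$. Rescaling any positive $z$ to have smallest entry $\epsilon$ therefore gives
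$$\|\bar v-v^D\|^2\le\frac{\max_kz_k}{\min_kz_k}\,\|v(z)-v^D\|^2.$$

## V. Stochastic Contrastive Learning

Now suppose there are $n$ samples $(p_{I\ell},p_{O\ell}^D)$, with corresponding $\mathcal A_\ell$, $v_\ell^D$ and $\Delta_\ell$. For linear networks, [1, Thm. 9] proves almost sure convergence with uniform sampling and square-summable step sizes. We show that any constant step size works, that the samples may arrive in any order, and that the resistors may be nonlinear.

Following [6], let branch $k$ carry the current $g_k\phi_k'(v_k)$, where $\phi_k$ is coercive and twice continuously differentiable, with $\phi_k''>0$. Write $\phi(w)=(\phi_k(w_k))_k$. The free voltage $v_\ell(g)$ is the unique minimiser of $g^\top\phi(w)$ over $\mathcal A_\ell$, and it is continuous in $g$ [6, Lemma 2 and Sec. IV.2]. The algorithm is
$$g^{t+1}=P\bigl(g^t-\gamma h_{\ell_t}(g^t)\bigr),\qquad h_\ell(g)=\phi(v_\ell^D)-\phi(v_\ell(g)).\tag{21}$$
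For $\phi_k(x)=x^2$, this is the stochastic algorithm of [1] with a constant step size.

**Theorem 10.** Suppose some $g^D\in\mathcal C_\epsilon$ satisfies $v_\ell(g^D)=v_\ell^D$ for all $\ell$, and that each sample is selected infinitely often. Then, for every $\gamma>0$ and $g^0\in\mathcal C_\epsilon$, the iteration (21) converges to some $g^*$ with $v_\ell(g^*)=v_\ell^D$ for all $\ell$. In particular, this holds with probability one under independent uniform sampling.

*Proof.* We first bound $v=v_\ell(g)$ uniformly in $g$. Let $x_k$ be the minimiser of $\phi_k$. The current in branch $k$ has the sign of $v_k-x_k$. If it is nonzero, Lemma 1a) places $k$ on a cycle, or a path between inputs, that follows the current. Summing the voltage drops along this $\pi$ gives
$$|v_k-x_k|\le\sum_{j\in\pi}|v_j-x_j|\le\Delta_\ell+\sum_j|x_j|.$$
All free voltages, including the entries of $v_\ell^D=v_\ell(g^D)$, thus lie in one compact interval. On it, $|\phi_k'|\le c_1$ and $\phi_k''\ge c_2$ for some $c_1,c_2>0$.

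By minimality, $g^\top h_\ell(g)\ge0$, with equality only if $v_\ell(g)=v_\ell^D$. Hence $h_\ell(z)=0$ if and only if $v_\ell(z)=v_\ell^D$. For such $z$, we have $D_O(z\odot\phi'(v_\ell^D))=0$. The linear term in the Taylor expansion about $v_\ell^D$ therefore drops out, leaving
$$z^\top h_\ell(g)\le-\frac{\epsilon c_2}{2}\|v_\ell(g)-v_\ell^D\|^2\le-\frac{\epsilon c_2}{2c_1^2}\|h_\ell(g)\|^2.$$
This verifies (10) and (11), and Lemma 3 applies. ∎

## VI. Examples

### A. Crossbar array

The first experiment of [1] has $40$ inputs, $30$ outputs, $\epsilon=0.1$ and $\Delta=39$. The bound proved there is $\gamma<8.96\times10^{-11}$. The target is generated by a network with positive conductances, so it is realisable after rescaling them. Theorem 2(i) therefore gives geometric convergence for all the step sizes tested, from $0.001$ to $0.013$, and for every other step size. For an arbitrary target, Theorem 2(ii) allows $\gamma\le0.4/39^2\approx2.6\times10^{-4}$.

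### B. Voltage divider

Join one output to two inputs at potentials $0$ and $1$. Targets in $(0,1)$ are realisable. For $p_O^D\ge1$, the feasible outputs in (4) form the interval $[2-p_O^D,\,p_O^D]$, and
$$\bar p_O=\max\{2-p_O^D,\ 1/2\}.$$
A target slightly above the supply potential is thus reflected in it. In particular, the learned output need not be the closest attainable one.

Let $\gamma<4\epsilon$. For $p_O^D>1$, neither target voltage vanishes, and convergence is geometric. For $p_O^D=1$, no conductances produce $\bar p_O=1$, and the error is of exact order $t^{-1/3}$. Both cases of Theorem 2(ii) therefore occur.

## VII. Conclusions

In a linear resistive network without hidden nodes, Contrastive Learning learns every realisable target geometrically, whatever the step size. Its outputs converge for all networks, targets and starting points if and only if $\gamma\Delta^2\le4\epsilon$, and their limit then solves the quadratic program (4). Convergence for every step size persists for Coupled Learning, for several samples and for monotone nonlinear resistors. We have not obtained a rate in the setting of Theorem 10, or an extension of Theorem 2(ii) to several samples. It would also be of interest to know whether Equilibrium Propagation, which is not of the form (8), tolerates arbitrary step sizes.

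## Appendix: Proof of Lemma 5

Put $u^s=g^s-g^*$ and $R_t=\sup_{s\ge t}\|u^s\|$, so that $R_t\to0$. It suffices to find an integer $L$ such that $R_{t+L}\le R_t/2$ for all large $t$.

The difficult components of $u^s$ are those on which the linearised update has eigenvalue $1$ or $-1$. We show that a weighted norm of these components can decrease only slightly after time $t$. Since it tends to zero, it must already be small.

Below, $X\lesssim Y$ means $X\le CY$, where $C$ depends only on the network, the data, $\epsilon$, $\gamma$, $\kappa$ and $g^*$.

**Step 1: the exact error dynamics.** Write $e^s=e(g^s)$, $V=\operatorname{diag}(v^D)$, $W=W(g^*)$ and $H=2\gamma VWV$. By (1),
$$W(g^*\odot v^D)=0,\qquad W(g^s\odot v(g^s))=0.$$
Also $W(g^*\odot e^s)=e^s$, because $e^s\in\operatorname{im}D_O^\top$. Hence
$$e^s=-W\bigl(u^s\odot v(g^s)\bigr)=-WVu^s-W(u^s\odot e^s).\tag{22}$$
In particular, $\|e^s\|\lesssim\|u^s\|$ by (3).

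Let $c^s=g^{s+1}-g^s+\gamma h(g^s)\ge0$ be the correction made by the projection. Substituting (22) in (8) gives
$$u^{s+1}=(I-H)u^s+f^s,\qquad f^s=\xi^s+c^s,\tag{23}$$
where
$$\xi^s=\kappa\gamma(e^s)^2-2\gamma VW(u^s\odot e^s).$$
Let $\Pi_0$ and $\Pi_2$ be the orthogonal projections onto $\ker H$ and $\ker(H-2I)$. Decompose
$$u^s=y^s+a^s+b^s,\qquad y^s=\Pi_0u^s,\qquad a^s=\Pi_2u^s.$$
As $H$ is symmetric, (23) gives
$$y^{s+1}=y^s+\Pi_0f^s,\qquad a^{s+1}=-a^s+\Pi_2f^s.\tag{24}$$
Since $W\succeq0$, we have $WVy^s=0$. Setting $\hat e^s=-WVa^s$, we obtain
$$e^s-\hat e^s=-WVb^s-W(u^s\odot e^s),\qquad a^s=-\gamma V\hat e^s.\tag{25}$$

**Step 2: tail estimates.** Fix $t$ with $R:=R_t\in(0,1]$. If $R_t=0$, there is nothing to prove. For a sequence $x$, write $[x]_\sigma=(\sum_{s\ge\sigma}\|x^s\|^2)^{1/2}$.

The second identity in (14), with $z=g^*$, gives
$$(g^*)^\top(u^{s+1}-u^s)=\kappa\gamma\|e^s\|_{g^*}^2+(g^*)^\top c^s.$$
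Summing over $s\ge\sigma$ yields
$$[e]_\sigma^2+\sum_{s\ge\sigma}\|c^s\|_1\lesssim\|u^\sigma\|.\tag{26}$$
For $s\ge t$, we have $\|\xi^s\|\lesssim R\|e^s\|$. Thus $[\xi]_t\lesssim R^{3/2}$, and $[f]_\sigma\lesssim\|u^\sigma\|+R^{3/2}$ for $\sigma\ge t$.

In an orthonormal eigenbasis of $H$, each coordinate of $b^s$ that is not identically zero satisfies $\beta_{s+1}=\lambda\beta_s+\varphi_s$. Here $|\lambda|\ne1$, and $\varphi_s$ is a coordinate of $f^s$. If $|\lambda|<1$, solve this recursion forward from $\sigma$. If $|\lambda|>1$, boundedness forces $\beta_s=-\sum_{j\ge0}\lambda^{-j-1}\varphi_{s+j}$. In both cases, Young's convolution inequality gives
$$[b]_\sigma\lesssim\|b^\sigma\|+[f]_\sigma\lesssim\|u^\sigma\|+R^{3/2}\qquad(\sigma\ge t).\tag{27}$$
Together with (25), these estimates yield
$$[e]_t+[\hat e]_t+[a]_t\lesssim R^{1/2},\qquad[f]_t+[b]_t+[e-\hat e]_t\lesssim R.\tag{28}$$

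**Step 3: cancellation of the nonlinear terms.** We claim that
$$\Bigl|\sum_{s\ge\sigma}(2y^s-\kappa a^s)^\top\xi^s\Bigr|\lesssim R^{5/2}\qquad(\sigma\ge t).\tag{29}$$
Write $\langle x,x',x''\rangle=\sum_kx_kx_k'x_k''$, and suppress the time index. The definition of $\xi$ gives
$$y^\top\xi=\kappa\gamma\langle y,e,e\rangle,\qquad a^\top\xi=\kappa\gamma\langle a,e,e\rangle+2\gamma\langle u,e,\hat e\rangle.$$
Substituting $y=u-a-b$, we find
$$\frac{(2y-\kappa a)^\top\xi}{\kappa\gamma}=2\langle u,e,e-\hat e\rangle-2\langle e,e,b\rangle-(2+\kappa)\langle a,e+\hat e,e-\hat e\rangle-(2+\kappa)\psi(a),$$
where $\psi(a)=\langle a,WVa,WVa\rangle$.

In each of the first three terms, the first argument has norm $\lesssim R$ at all times $s\ge t$. By (28), the second has $[\cdot]_t\lesssim R^{1/2}$ and the third has $[\cdot]_t\lesssim R$. By Cauchy–Schwarz, the absolute sums of these terms are $\lesssim R^{5/2}$.

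The series $\sum_s\psi(a^s)$ converges absolutely. Since $\psi$ is a homogeneous cubic, (24) gives
$$|\psi(a^{s+1})+\psi(a^s)|=|\psi(a^{s+1})-\psi(-a^s)|\lesssim R\bigl(\|a^s\|+\|a^{s+1}\|\bigr)\|f^s\|.$$
Grouping consecutive terms in pairs bounds the modulus of $\sum_{s\ge\sigma}\psi(a^s)$ by a multiple of $R[a]_t[f]_t\lesssim R^{5/2}$. This proves (29).

**Step 4: the effect of the projection.** Define
$$w^s=y^s+(-1)^s\sqrt{\kappa/2}\,a^s,\qquad J_s=\Pi_0-(-1)^s\sqrt{\kappa/2}\,\Pi_2.$$
The matrix $J_s$ is symmetric with $\|J_s\|\le1$, and (24) gives
$$w^{s+1}-w^s=J_sf^s,\qquad J_sw^\sigma=y^\sigma-(-1)^{s+\sigma}\tfrac\kappa2a^\sigma.\tag{30}$$
Let $\mathcal K=\{k:g_k^*=\epsilon\}$. For $k\in\mathcal K$, we always have $u_k^s\ge0$. A positive correction $c_k^s$ forces $g_k^{s+1}=\epsilon$. Taking $t$ large, we may therefore assume that $c^s$ is supported on $\mathcal K$ for all $s\ge t$.

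Fix $\theta\in(0,1)$, and call a time $\sigma\ge t$ *quiet* if
$$\|b^\sigma\|+\|b^{\sigma+1}\|+\|f^\sigma\|\le\theta R.$$
By (28), the number of times that are not quiet is $\lesssim\theta^{-2}$. It is thus smaller than an integer $L=L(\theta)$ that does not depend on $t$.

By (24),
$$y^\sigma+a^\sigma=u^\sigma-b^\sigma,\qquad y^\sigma-a^\sigma=u^{\sigma+1}-b^{\sigma+1}-(\Pi_0+\Pi_2)f^\sigma.$$
At a quiet time, the entries of both vectors on $\mathcal K$ are at least $-\theta R$. Since $\kappa\le2$, the vector $J_sw^\sigma$ is a convex combination of them. Consequently,
$$(J_sw^\sigma)^\top c^s\ge-\theta R\|c^s\|_1\qquad(s\ge t,\ \sigma\text{ quiet}).\tag{31}$$

Let $\sigma<\tau$ be consecutive quiet times, so that $\tau-\sigma\le L$. By (30) and (31),
$$\begin{aligned}\|w^\tau\|^2-\|w^\sigma\|^2&\ge2(w^\sigma)^\top(w^\tau-w^\sigma)=2\sum_{s=\sigma}^{\tau-1}(J_sw^\sigma)^\top(\xi^s+c^s)\\&\ge\sum_{s=\sigma}^{\tau-1}\Bigl((2y^s-\kappa a^s)^\top\xi^s-2\|w^s-w^\sigma\|\|\xi^s\|-2\theta R\|c^s\|_1\Bigr).\end{aligned}$$
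With all sums taken over this block,
$$\sum\|w^s-w^\sigma\|\|\xi^s\|\le\Bigl(\sum\|f^s\|\Bigr)\Bigl(\sum\|\xi^s\|\Bigr)\le L\Bigl(\sum\|f^s\|^2\Bigr)^{1/2}\Bigl(\sum\|\xi^s\|^2\Bigr)^{1/2}.$$
Now sum over all blocks from a quiet time $\sigma$ onward. Using $w^\tau\to0$, (26), (29) and Cauchy–Schwarz, we obtain
$$\|w^\sigma\|^2\lesssim R^{5/2}+L[f]_t[\xi]_t+\theta R^2\lesssim LR^{5/2}+\theta R^2.\tag{32}$$

**Step 5: contraction.** Take $t$ so large that also $LR^{1/2}\le\theta$. By (32) and the definition of a quiet time, every quiet $\sigma$ satisfies
$$\|u^\sigma\|\lesssim\|w^\sigma\|+\|b^\sigma\|\lesssim\sqrt\theta\,R.$$
For any $s\ge t+L$, choose a quiet $\sigma$ with $s-L<\sigma\le s$. Then (27) gives $\|b^s\|\lesssim\sqrt\theta\,R$, while (30) and (26) give
$$\|w^s\|\le\|w^\sigma\|+\sum_{j\ge\sigma}\|c^j\|+L[\xi]_t\lesssim\sqrt\theta\,R+LR^{3/2}\lesssim\sqrt\theta\,R.$$
Thus $R_{t+L}\le C\sqrt\theta\,R_t$ for all sufficiently large $t$, with $C$ independent of $\theta$ and $t$. Choosing $\theta$ so that $C\sqrt\theta\le1/2$ completes the proof. ∎
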